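# Diffusion limit of dynamic programming with a fixed number of samples per cell

Claude

*Autonomous unpublished manuscript*

Carpentier, Chancelier and De Lara showed that a one-stage stochastic control problem can be wrongly approximated when each cell of the discretized information carries a single noise sample. We determine what such a scheme computes over many short stages. The noise is additive and bounded, with a density. The control enters the drift at a cost growing at least quadratically, and the state costs are smooth and bounded. Value functions are interpolated multilinearly on a grid whose mesh is proportional to one noise increment.

With $m$ independent samples per cell and per stage, the optimal value converges in probability for every fixed $m\ge1$. The limit is given by a Bellman equation in which the control is multiplied by a random gain known to the controller. This equation is explicit for a quadratic control cost. We also treat the multistage form of their linear-quadratic example, with an even number $n$ of cells across the range of the noise. There, using one sample per cell divides the price of control by exactly $1+n^2/2$. If $n\to\infty$ after the number of stages, the true value is recovered if and only if $m/n\to\infty$.

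*Key words:* dynamic programming; discretization; Monte Carlo; homogenization; random environment

*MSC2020 Subject Classification:* 93E20, 90C15, 49M25, 60K37

---

## 1. Introduction

Let $T\ge1$ be an integer and $h:=T^{-1/2}$. Let $z_0,\xi_1,\dots,\xi_T$ be independent random vectors in $\mathbb R^d$, the $\xi_t$ being copies of a centered vector $\xi$. We consider the problem

$$\min\ \mathbb E\Big[h^2\sum_{t=0}^{T-1}\big(\ell(u_t)+L(z_t)\big)+K(z_T)\Big],\tag{1a}$$

$$z_{t+1}=z_t+h^2u_t+h\xi_{t+1},\qquad u_t\in U\ \text{ is }\sigma(z_0,\xi_1,\dots,\xi_t)\text{-measurable}.\tag{1b}$$

The information is discretized by the cells $h\big(x+[-\frac12,\frac12)^d\big)$, $x\in\mathbb Z^d$. The noise is discretized by attaching to each stage $t$ and each cell $x$ its own copies $\xi_{t,x,1},\dots,\xi_{t,x,m}$ of $\xi$, all independent. Writing $If$ for the multilinear interpolation of a function $f$ on $\mathbb Z^d$, we set $V_T(x):=K(hx)$ and

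$$V_t(x):=h^2L(hx)+\min_{u\in U}\Big\{h^2\ell(u)+\frac1m\sum_{i=1}^m IV_{t+1}(x+hu+\xi_{t,x,i})\Big\}.\tag{2}$$

The approximated optimal value is $\widetilde J_{T,m}:=\sum_x\pi(x)V_0(x)$, where $\pi(x)$ is the probability that $z_0$ lies in cell $x$.

Two extreme cases are understood.

- *Exact expectations*, which we denote by $m=\infty$. Then (2) is a Markov chain approximation of a controlled diffusion [11], whose covariance is that of $\xi$ plus a contribution from the interpolation.
- *One stage and one sample per cell.* Carpentier, Chancelier and De Lara [5, §2] give a linear-quadratic example in which refining the cells leads to a wrong value. They trace the failure to the use of one sample for each conditional expectation.

Multistage problems are part of the framework of [5, Remark 1.1], so it is natural to ask what becomes of this defect when it is repeated $T$ times. The samples create in each cell a spurious displacement of order $h$, whereas the control produces one of order $h^2$. These errors might average out. The minimization, which has access to all the samples, might also exploit them without limit.

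We prove that the scheme has a deterministic limit for every $m$, and that this limit is the value of a modified control problem. In §2 we describe the result on the example of [5]. The general theorem and all proofs are in §3. In §4 we compare the result with earlier work.

## 2. Example

### 2.1 Formulation and exact value

Take $d=1$, with $z_0$ and $\xi$ uniform on $[-1,1]$. Let $U=\mathbb R$, $\ell(u)=\epsilon u^2$ with $\epsilon>0$, $L=0$ and $K(z)=z^2$. For $T=1$ this is the example of [5].

The Bellman functions are quadratic, with leading coefficients $c_t=\epsilon/(\epsilon+1-t/T)$. The optimal value is $\frac13\big(c_0+\frac1T\sum_{t=1}^Tc_t\big)$. As $T\to\infty$ it tends to $\mathcal V(\epsilon,\frac13)$, where

$$\mathcal V(\epsilon,\sigma^2):=\frac{\epsilon}{3(1+\epsilon)}+\sigma^2\epsilon\log\Big(1+\frac1\epsilon\Big)$$

is the value of the continuous-time problem with noise variance $\sigma^2$.

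### 2.2 Discretization

Let $n$ be even. We use cells of width $2h/n$, so that the range of one noise increment has the length of $n$ cells. This is scheme (2) applied to the rescaled state $nz/2$, whose noise is uniform on $[-n/2,n/2]$. Let $\widetilde J^{\,n}_{T,m}$ be the resulting value.

### 2.3 Approximated value

**PROPOSITION 2.1** *For every $m\ge1$ and every even $n$, as $T\to\infty$,*

$$\widetilde J^{\,n}_{T,m}\longrightarrow\mathcal V\Big(\frac{\epsilon}{\kappa_{m,n}},\ \frac13\Big(1+\frac2{n^2}\Big)\Big)\quad\text{in probability}.$$

*The constant $\kappa_{m,n}$ is given by (18) and satisfies*

$$\kappa_{1,n}=1+\frac{n^2}2,\qquad \frac{n^2}{6m^2}\le\kappa_{m,n}-1\le\frac{n^2+3m}{m^2}.\tag{3}$$

The proof is in §3.5. The factor $1+2/n^2$ comes from the interpolation and is also present with exact expectations. The entire effect of sampling is the factor $\kappa_{m,n}$.

Now let $n\to\infty$ with $m=m(n)$. Since $\mathcal V$ is strictly increasing in $\epsilon$, **the limit in Proposition 2.1 tends to the true value if and only if $m/n\to\infty$**. If $m/n\to0$, it tends to $0$. This is below even the value $\frac23\epsilon/(1+\epsilon)$ of a controller who knows all the noises in advance, which is the limit found for one stage in [5, Remark 2.2].

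**REMARK 2.1** The proof is unchanged if the samples and the mesh are multiplied by a common constant. Multiply them by $(1+2/n^2)^{-1/2}$, and multiply $\epsilon$ by $1+n^2/2$. With one sample per cell and $n$ fixed, the approximated value then converges to the true value $\mathcal V(\epsilon,\frac13)$.

### 2.4 Where does the factor come from?

The following explanation is heuristic. Freeze the samples and measure lengths in cells. A small displacement $a$ at stage $t$ shifts the mean final state by $\Gamma a$, where the gain $\Gamma$ depends on the samples and has mean $1$. Recursion (2) knows $\Gamma$, because it has already processed the later stages. It therefore pushes harder where $|\Gamma|$ is large:

$$\mathbb E\min_u\,(\epsilon u^2+p\,\Gamma u)=-\mathbb E[\Gamma^2]\,\frac{p^2}{4\epsilon}.$$

For $m=1$, the only randomness left in a transition comes from the interpolation weights, whose variance is $1/6$ on average. After amplification by $\Gamma$, it has to produce the whole variance $n^2/12+1/6$ of a step. This gives $\mathbb E[\Gamma^2]=1+n^2/2$.

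The main difficulty in proving this is that a policy could also steer the state toward cells where $\Gamma$ is atypical. We shall show that no policy of bounded cost gains anything in this way.

## 3. Convergence theorem

We return to (1) and (2), with the following notation.

- For $w\in\mathbb R^d$, let $\nu_w$ be the probability on $\mathbb Z^d$ such that $If(w)=\sum_y\nu_w(y)f(y)$. Its mean is $w$. Put $\bar\nu:=\mathbb E\nu_\xi$. Let $\Sigma_0$ and $\Sigma$ be the covariance matrices of $\xi$ and $\bar\nu$. If $F_j$ is the fractional part of the $j$-th coordinate of $\xi$, then $\Sigma=\Sigma_0+\operatorname{diag}\big(\mathbb E[F_j(1-F_j)]\big)$.

- Samples are drawn for all $t\in\mathbb N$. They define the Markov kernels
$$P_t^af(x):=\frac1m\sum_iIf(x+a+\xi_{t,x,i}),\qquad P_t:=P_t^0,\qquad \bar P:=\mathbb EP_t.$$

- A *policy* is a family $u=(u_t(x))$ of elements of $U$, which may depend on all the samples. It defines a chain $X_t$ with initial law $\pi$ and transitions $P_t^{hu_t(x)}(x,\cdot)$. We write $\mathsf E^u$ for the expectation over this chain with the samples frozen, and $u_t$ for $u_t(X_t)$. The *energy* and the *cost* of the policy are
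$$\mathcal E(u):=\mathsf E^u\sum_{t<T}h^2|u_t|^2,\qquad \mathcal J(u):=\mathsf E^u\Big[\sum_{t<T}h^2\big(\ell(u_t)+L(hX_t)\big)+K(hX_T)\Big].$$
Dynamic programming gives $\widetilde J_{T,m}=\min_u\mathcal J(u)$.

- Let $\hat\rho(\theta):=\sum_y\rho(y)e^{iy\cdot\theta}$, and let $\int$ denote the average over $\theta\in[-\pi,\pi]^d$. With $A:=|\hat{\bar\nu}|^2$ and $B:=\mathbb E|\hat\nu_\xi|^2$, put
$$\beta:=\int\frac{B-A}{1-A},\qquad\alpha_0:=\int\frac{|\mathbb E\nabla_w\hat\nu_\xi|^2}{1-A},\qquad\alpha_1:=\int\frac{\mathbb E|\nabla_w\hat\nu_\xi|^2}{1-A}.$$

- The Hamiltonian is $H(p):=\min_{u\in U}\big(\ell(u)+p\cdot u\big)$.

**THEOREM 3.1** *Assume that:*

- **H₁** *$\xi$ is bounded and centered and has a density, and $z_0$ has a bounded density with compact support;*
- **H₂** *$U\subset\mathbb R^d$ is closed and contains $0$, $\ell$ is continuous, and $\ell(u)\ge c|u|^2-C$ on $U$ for some $c,C>0$;*
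- **H₃** *$K$ and $L$ are bounded, with bounded continuous derivatives up to order three.*

*For each integer $m\ge1$, the random $d\times d$ matrix $\Gamma^{(m)}$ defined in (9) has moments of all orders, and*

$$\mathbb E\,\Gamma^{(m)}=\mathrm{Id},\qquad\mathbb E\big[\Gamma^{(m)}\Gamma^{(m)\top}\big]=\mathrm{Id}+\gamma_m\Sigma_0,\qquad\gamma_m:=\frac{\alpha_1+(m-1)\alpha_0}{m(m-\beta)}.\tag{4}$$

*Put $\Gamma^{(\infty)}:=\mathrm{Id}$ and $H_m(p):=\mathbb E\,H(\Gamma^{(m)\top}p)$. Let $v_m$ solve*

$$\partial_sv+\tfrac12\operatorname{tr}(\Sigma D^2v)+H_m(Dv)+L=0\ \text{ on }[0,1]\times\mathbb R^d,\qquad v(1,\cdot)=K.\tag{5}$$

*If $m(T)\to m\in\{1,2,\dots,\infty\}$ as $T\to\infty$, then*

$$\widetilde J_{T,m(T)}\longrightarrow J_m:=\mathbb E\,v_m(0,z_0)\quad\text{in probability}.$$

*Moreover $0\le J_\infty-J_m\le Cm^{-1/2}$.*

In particular, the sampling bias disappears as soon as $m(T)\to\infty$, however slowly.

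By **H₂**, $H$ is concave and $|H(p)|\le C(1+|p|^2)$. Hence

$$|H(p)-H(p')|\le C(1+|p|+|p'|)\,|p-p'|,\tag{6}$$

and $H_m$ is locally Lipschitz. Standard semilinear theory [12] gives a unique bounded solution of (5) whose derivatives $\partial_sv$, $Dv$, $D^2v$ are bounded and uniformly continuous. To apply it, one first truncates $H_m$. Comparison with translates then gives $|Dv|\le\|DK\|_\infty+\|DL\|_\infty$, so the truncation is inactive.

**REMARK 3.1** For $U=\mathbb R^d$ and $\ell(u)=\epsilon|u|^2$, formula (4) gives

$$H_m(p)=-\frac{|p|^2+\gamma_m\,p^\top\Sigma_0p}{4\epsilon}.$$

Sampling thus hands the decision maker a second control $u'$, which adds the drift $\Sigma_0^{1/2}u'$ at the price $\epsilon|u'|^2/\gamma_m$.

**REMARK 3.2** There may be no bias at all. Take $d=1$, $|\xi|\le\frac12$, $U=[-1,1]$ and $\ell=0$. Each $P_t$ preserves monotonicity, so $\Gamma^{(m)}\ge0$ by (9), and $H_m(p)=-|p|=H(p)$. One sample per cell then gives the same limit as exact expectations.

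Below, constants do not depend on $T$ or $m$, and $\|\cdot\|_q$ is the $L^q$ norm over the samples. We write $|\nabla f|^2(x):=\sum_j|f(x+e_j)-f(x)|^2$.

### 3.1 The random gain

We use two inequalities of Burkholder [3]. For martingale differences $D_j$ and $q\ge2$,

$$\Big\|\sum D_j\Big\|_q\le C_q\Big(\Big\|\sum\mathbb E[D_j^2\mid\text{past}]\Big\|_{q/2}^{1/2}+\big\|\max|D_j|\big\|_q\Big),\qquad\Big\|\sum D_j\Big\|_q^2\le C_q\sum\|D_j\|_q^2.\tag{7}$$

Let $\Psi_t^k:=P_t\cdots P_{t+k-1}\mathrm{id}$ be the mean position after $k$ uncontrolled steps, and let $\chi_t^k:=\Psi_t^k-\mathrm{id}$. The law of $\chi$ is invariant under shifts in $t$ and $x$.

**LEMMA 3.1** *Let $2\le q<\infty$ and let $x,x'$ be neighbours in $\mathbb Z^d$.*

*(i) The increment $\chi_0^k(x)-\chi_0^k(x')$ converges in $L^q$ as $k\to\infty$. Its $L^q$ norm is at most $C_q$, and its $L^2$ norm is at most $Cm^{-1/2}$.*

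*(ii) $\mathbb E\chi_0^k(x)=0$ and $\|\chi_0^k(x)\|_q\le C_qk^{1/4}$.*

PROOF. Since $\xi$ has a density,

$$A\le B=\mathbb E\prod_j\big(1-4F_j(1-F_j)\sin^2(\theta_j/2)\big)\le1-c|\theta|^2.$$

Hence $\beta<1$, and $N(\rho,\rho'):=\int\hat\rho\,\overline{\hat\rho'}/(1-A)$ is a real scalar product on finitely supported signed measures of total mass zero. Write $N(\rho):=N(\rho,\rho)$, and $|\rho|_1$, $|\rho|_2$ for the $\ell^1$ and $\ell^2$ norms. By Parseval's identity,

$$N(\rho\bar P)=N(\rho)-|\rho|_2^2,\qquad N(\rho)=\sum_{j\ge0}|\rho\bar P^j|_2^2.$$

(i) Let $\rho_0:=\delta_x-\delta_{x'}$ and $\rho_{k+1}:=\rho_kP_k$, so that $|\rho_k|_1\le2$. Then

$$\rho_{k+1}=\rho_k\bar P+\eta_k,\qquad\eta_k:=\sum_y\rho_k(y)\sigma_{k,y},\qquad\sigma_{k,y}:=(P_k-\bar P)(y,\cdot).$$

The $\sigma_{k,y}$ are independent and centered. Each has mass zero, is supported within a bounded distance of $y$, and satisfies $\mathbb EN(\sigma_{k,y})=\beta/m$. Therefore

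$$N(\rho_{k+1})=N(\rho_k)-(1-\beta/m)|\rho_k|_2^2+D_k,$$

where $D_k:=2N(\rho_k\bar P,\eta_k)+N(\eta_k)-\frac\beta m|\rho_k|_2^2$ is a martingale difference. We need two deterministic bounds.

First, $N(\eta_k)\le C|\rho_k|_2^2$. This follows from Parseval's identity and

$$\hat\eta_k(\theta)=\sum_{|z|\le C}(e^{iz\cdot\theta}-1)\sum_y\rho_k(y)\sigma_{k,y}(y+z)e^{iy\cdot\theta}.$$

Second, $|N(\rho,\sigma_{k,y})|\le C|\rho|_1$. For $d\ge2$ this holds because $|\hat\sigma_{k,y}|/(1-A)\le C/|\theta|$ is integrable. For $d=1$, we have uniformly in $j\in\mathbb Z$

$$\frac{\operatorname{Re}\big(e^{i(y+j)\theta}\,\overline{\hat\sigma_{k,y}(\theta)}\big)}{1-A(\theta)}=b\,\frac{\sin j\theta}{\theta}+O(1),$$

with $b$ bounded and independent of $\theta$. The integrals of $\sin(j\theta)/\theta$ are bounded uniformly in $j$.

These bounds give $|D_k|\le C$ and $\mathbb E[D_k^2\mid\text{past}]\le C|\rho_k|_2^2$. Put $Q_k:=\sum_{j<k}|\rho_j|_2^2$. Since $N\ge0$,

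$$(1-\beta)Q_k\le N(\rho_0)+\sum_{j<k}D_j.$$

By (7), $\|Q_k\|_q\le C_q(1+\|Q_k\|_q^{1/2})$, so $\sup_k\|Q_k\|_q\le C_q$.

Finally, $\Psi_0^k(x)-\Psi_0^k(x')=\sum_yy\,\rho_k(y)$ is a martingale in $k$. Its differences $\sum_y\rho_k(y)\frac1m\sum_i\xi_{k,y,i}$ are bounded and have conditional variance at most $C|\rho_k|_2^2/m$. Another application of (7) proves (i).

(ii) Put $\zeta_t^k:=(P_t-\bar P)\Psi_{t+1}^k$. Since $\bar P\,\mathrm{id}=\mathrm{id}$,

$$\chi_0^k(x)=\sum_{j<k}\sum_y\bar P^j(x,y)\,\zeta_j^{k-1-j}(y).\tag{8}$$

Order the variables $\zeta_j^{k-1-j}(y)$ by decreasing $j$, and arbitrarily in $y$. They are then martingale differences, and they are bounded in $L^q$ by (i). So (7) gives $\|\chi_0^k(x)\|_q^2\le C_q\sum_{j<k}\int A^j\le C_q\sqrt k$. □

Let $\Gamma_t^k(x)$ be the Jacobian matrix of $a\mapsto P_t^a\Psi_{t+1}^k(x)$ at $a=0$, which exists almost surely. Let $S_t^k(x)$ be the covariance matrix of $\Psi_{t+1}^k$ under $P_t(x,\cdot)$. These are respectively linear and quadratic, with bounded coefficients, in finitely many increments of $\Psi_{t+1}^k$. By Lemma 3.1 they converge in every $L^q$ as $k\to\infty$. We define

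$$\Gamma^{(m)}:=\lim_{k\to\infty}\Gamma_0^k(0).\tag{9}$$

**LEMMA 3.2** *The identities (4) hold, and $\mathbb ES_0^k(0)\to\Sigma$ as $k\to\infty$.*

PROOF. The field $\chi_1^k$ is centered and independent of the samples of stage $0$, so $\mathbb E\Gamma^{(m)}=\mathrm{Id}$.

Fix $p\in\mathbb R^d$. By Lemma 3.1, $\tau_k:=\mathbb E(p\cdot\zeta_0^k(0))^2$ has a limit $\tau$. Let $\sigma$ be a signed measure of mass zero, with bounded support and bounded weights, that depends only on stage $0$. By (8) and orthogonality,

$$\mathbb E\Big(\sum_y\sigma(y)\,p\cdot\Psi_1^k(y)\Big)^2=\mathbb E\Big(\sum_y\sigma(y)\,p\cdot y\Big)^2+\sum_{j<k}\tau_{k-1-j}\,\mathbb E|\sigma\bar P^j|_2^2.$$

The last sum tends to $\tau\,\mathbb EN(\sigma)$.

The choice $\sigma=\sigma_{0,0}$ gives $\tau=(p^\top\Sigma_0p+\beta\tau)/m$, that is, $\tau=p^\top\Sigma_0p/(m-\beta)$. The choices $\sigma=\frac1m\sum_i\partial_{w_j}\nu_{\xi_{0,0,i}}$, summed over $j$, give

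$$\mathbb E|\Gamma^{(m)\top}p|^2=|p|^2+\tau\,\frac{\alpha_1+(m-1)\alpha_0}m.$$

This proves (4).

With $b_k:=\mathbb E(p\cdot\chi_0^k(0))^2$, we have

$$\mathbb E\,p^\top S_0^k(0)p=\mathbb E\,\bar P\big[(p\cdot\Psi_1^k)^2\big](0)-\mathbb E\big(p\cdot\Psi_0^{k+1}(0)\big)^2=p^\top\Sigma p+b_k-b_{k+1}.$$

The left side converges and $b_k=o(k)$, so its limit is $p^\top\Sigma p$. □

### 3.2 Estimates valid for all policies

Put $\varpi(x):=h^d\exp\big(-2\sqrt{1+|hx|^2}\big)$ and $\langle f\rangle:=\sum_x\varpi(x)f(x)$. Then

$$\varpi(x+y)\le e^{2|y|}\varpi(x),\qquad\pi\le C\varpi,\qquad\langle e^{|hx|}\rangle\le C.$$

**LEMMA 3.3** *There are $\lambda,c_1,C>0$ such that, for every deterministic $\varphi\ge0$ with $\langle\varphi^2\rangle<\infty$,*

$$\mathbb E\Big\langle\sup_{a\in\mathbb R^d}e^{-\lambda|a|^2}(P_t^a\varphi)^2\Big\rangle\le(1+Ch^2)\langle\varphi^2\rangle-c_1\langle|\nabla\varphi|^2\rangle.$$

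PROOF. Choose $y_0\in\mathbb Z^d$ such that $\xi$ lies in $y_0+(0,1)^d$ with positive probability. By convexity,

$$\mathbb E(P_t\varphi)^2(x)\le\mathbb E\big(I\varphi(x+\xi)\big)^2=\bar P(\varphi^2)(x)-\mathbb E\operatorname{Var}_{\nu_{x+\xi}}(\varphi)\le\bar P(\varphi^2)(x)-c|\nabla\varphi|^2(x+y_0).$$

Since $\bar\nu$ is centered, a Taylor expansion of $\varpi$ gives $\langle\bar P(\varphi^2)\rangle\le(1+Ch^2)\langle\varphi^2\rangle$. Hence, for some $c_1>0$,

$$\mathbb E\langle(P_t\varphi)^2\rangle\le(1+Ch^2)\langle\varphi^2\rangle-2c_1\langle|\nabla\varphi|^2\rangle.$$

Let $G(x)^2:=\sum_ye^{-3|y|}|\nabla\varphi|^2(x+y)$, so that $\langle G^2\rangle\le C\langle|\nabla\varphi|^2\rangle$. Within distance $|a|+C$ of $x$, the gradient of $I\varphi$ is at most $Ce^{|a|^2}G(x)$. Thus $P_t^a\varphi\le e^{|a|^2}(P_t\varphi+C|a|G)$. For $\lambda>2$, the Cauchy–Schwarz inequality gives

$$(P_t^a\varphi)^2\le e^{2|a|^2}\big(1+(\lambda-2)|a|^2\big)\Big((P_t\varphi)^2+\frac{C^2G^2}{\lambda-2}\Big)\le e^{\lambda|a|^2}\Big((P_t\varphi)^2+\frac{C^2G^2}{\lambda-2}\Big).$$

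It remains to take $\lambda$ large. □

Let $\mathcal G_t$ be the σ-field generated by the samples of the stages $t,t+1,\dots$. A random field $f_t(x)$ is called *adapted* if each $f_t$ is $\mathcal G_t$-measurable. Put

$$\Lambda(f):=\sup\big\{\langle f\varphi^2\rangle-c_1h^{-2}\langle|\nabla\varphi|^2\rangle\ :\ \langle\varphi^2\rangle=1\big\}.$$

**LEMMA 3.4** *Let $f$ be adapted and finitely supported, and let $1\le k\le T$. There is a random variable $\mathcal R$ such that, almost surely, for all policies,*

$$\mathsf E^u\Big[|hX_k|+\sum_{0<t<k}h^2f_t(X_t)\Big]\le\lambda\mathcal E(u)+\sum_{0<t<k}h^2\Lambda(f_t)+\mathcal R.\tag{10}$$

*It satisfies $\mathbb Ee^{\mathcal R}\le C$, with $C$ independent of $f$ and $k$.*

PROOF. Put $Y_k(x):=|hx|$, replace $f_k$ by $0$, and define backward

$$Y_{t-1}:=\sup_a\big\{P_{t-1}^a(Y_t+h^2f_t)-\lambda|a|^2\big\}.$$

By dynamic programming, the left side of (10) is at most $\lambda\mathcal E(u)+\sum_x\pi(x)Y_0(x)$.

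The function $\varphi:=\exp\big((Y_t+h^2f_t)/2\big)$ is $\mathcal G_t$-measurable, hence independent of stage $t-1$. Jensen's inequality gives both

$$e^{Y_{t-1}}\le\sup_ae^{-\lambda|a|^2}(P_{t-1}^a\varphi)^2\qquad\text{and}\qquad\langle e^{Y_t}\rangle\ge\langle\varphi^2\rangle\exp\Big(-h^2\frac{\langle f_t\varphi^2\rangle}{\langle\varphi^2\rangle}\Big).$$

Using Lemma 3.3, we obtain

$$\mathbb E\big[\langle e^{Y_{t-1}}\rangle\mid\mathcal G_t\big]\le\langle\varphi^2\rangle\exp\Big(Ch^2-c_1\frac{\langle|\nabla\varphi|^2\rangle}{\langle\varphi^2\rangle}\Big)\le e^{Ch^2+h^2\Lambda(f_t)}\langle e^{Y_t}\rangle.$$

For $t=k$ the term $\Lambda(f_t)$ can be omitted. By backward induction all these quantities are finite, and

$$\mathbb E\Big[\langle e^{Y_0}\rangle\exp\Big(-\sum_{0<t<k}h^2\Lambda(f_t)\Big)\Big]\le C.$$

Since $\exp\big(\sum\pi Y_0\big)\le C\langle e^{Y_0}\rangle$, the variable $\mathcal R:=\sum\pi Y_0-\sum_{0<t<k}h^2\Lambda(f_t)$ has the required properties. □

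Fix an energy bound $\mathcal E_0$. We write $o_{\mathbb P}(1)$ for a quantity whose absolute value is bounded, for all policies with $\mathcal E(u)\le\mathcal E_0$, by one random variable that tends to $0$ in probability as $T\to\infty$. A field $f$, depending on $T$, is *negligible* if $\mathsf E^u\sum_{t<T}h^2f_t(X_t)=o_{\mathbb P}(1)$ for every $\mathcal E_0$.

**LEMMA 3.5** *Let $f$ be adapted, uniformly bounded in $L^{2d}$, and zero for $|hx|>R$. Suppose that for each $\eta>0$ there are a constant $M$ and a field $f'$, zero for $|hx|>R$, with the following properties for large $T$ and $t\le T-M$:*

- *$\|f_t(x)-f'_t(x)\|_{2d}\le\eta$, $\ |f'_t(x)|\le M$ and $\mathbb Ef'_t(x)=0$;*
- *$f'_t(x)$ and $f'_t(y)$ are independent when $|x-y|>M$.*

*Then $f$ is negligible.*

PROOF. Write $[g]_q:=(h^d\sum_x|g(x)|^q)^{1/q}$. Partition $\mathbb Z^d$ into cubes of side $\lceil h^{-1/2}\rceil$, and let $\Pi$ denote averaging on each cube.

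Given $\varphi$ with $\langle\varphi^2\rangle=1$, put $\psi:=\varphi\,(\varpi/h^d)^{1/2}$. Then $[\psi]_2=1$ and

$$D:=h^{-1}[\nabla\psi]_2\le C\big(1+h^{-1}\langle|\nabla\varphi|^2\rangle^{1/2}\big).$$

The Gagliardo–Nirenberg inequality, applied to $I\psi$, gives $[\psi^2]_{2d/(2d-1)}\le CD^{1/2}$. The $\ell^1$ Poincaré inequality on each cube gives

$$[\psi^2-\Pi\psi^2]_1\le Ch^{-1/2}[\nabla(\psi^2)]_1\le Ch^{1/2}D.$$

By Hölder's inequality, $|\langle f_t\varphi^2\rangle|\le C\Delta_t(1+D)$, where

$$\Delta_t:=[f_t-f'_t]_{2d}+[\Pi f'_t]_{2d}+Mh^{1/2}.$$

Hence $\Lambda(\mu f_t)\le C(|\mu|\Delta_t+\mu^2\Delta_t^2)$ for every real $\mu$.

For $t\le T-M$, the averages $\Pi f'_t(x)$ are centered and bounded by $M$, and their variances tend to $0$ uniformly. So $\mathbb E\Delta_t^2\le C_R\eta^2+o(1)$. For the remaining stages we take $f'_t=0$, and $\mathbb E\Delta_t^2$ stays bounded. Since $\eta$ is arbitrary,

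$$\mathbb E\sum_th^2\Lambda(\mu f_t)^+\to0\qquad\text{for every }\mu.$$

Apply Lemma 3.4 to $\pm\mu f$ with $\mu>0$. The term $t=0$ is $O(h^2)$ in $L^1$, so

$$\Big|\mathsf E^u\sum_{t<T}h^2f_t(X_t)\Big|\le\mu^{-1}(\lambda\mathcal E_0+\mathcal R')+o_{\mathbb P}(1),$$

where $\mathcal R'\ge0$ and $\mathbb E\mathcal R'\le C$. Let $\mu\to\infty$. □

### 3.3 An approximate Itô formula

From now on, $\Psi_t:=\Psi_t^{T-t}$, $\Gamma_t:=\Gamma_t^{T-t-1}$ and $S_t:=S_t^{T-t-1}$. Let $\phi$ be smooth with compact support in $[0,1]\times\mathbb R^d$, and put $\mathcal L\phi:=\partial_s\phi+\frac12\operatorname{tr}(\Sigma D^2\phi)$. At stage $t$ and node $x$, the derivatives of $\phi$ are evaluated at $(th^2,hx)$.

The two adapted fields

$$\operatorname{tr}\big((S_t-\Sigma)D^2\phi\big)\qquad\text{and}\qquad H(\Gamma_t^\top D\phi)-H_m(D\phi)\tag{11}$$

vanish outside the support of $\phi$. They are negligible by Lemma 3.5, with the following choices of $f'$.

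- If $m<\infty$, replace $S_t,\Gamma_t$ by $S_t^k,\Gamma_t^k$ for a large fixed $k$, and subtract the mean. The resulting field is bounded and has finite range of dependence. It is close to the original one by Lemmas 3.1 and 3.2 and by (6).
- If $m(T)\to\infty$, take $f'=0$. Indeed, Lemma 3.1(i) shows that the increments of $\chi$ tend to $0$ in $L^2$, hence in every $L^q$. So $\Gamma_t\to\mathrm{Id}$ and $S_t\to\Sigma$ in every $L^q$, uniformly in $t$ and $x$.

**LEMMA 3.6** *For policies of energy at most $\mathcal E_0$,*

$$\mathsf E^u\big[\phi(1,hX_T)-\phi(0,hX_0)\big]=\mathsf E^u\sum_{t<T}h^2\big(\mathcal L\phi+D\phi\cdot\Gamma_t(X_t)u_t\big)+o_{\mathbb P}(1).$$

PROOF. Put $g:=h^{-1/10}$. By Lemma 3.1 with $q$ large and a union bound, with probability tending to one,

$$|\nabla\Psi_t(x)|\le g\quad\text{and}\quad|h\Psi_t(x)-hx|\le h^{1/4}\qquad\text{for all }t\le T,\ |x|\le h^{-3}.$$

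We work on this event. Let $\Phi_t(x):=\phi(th^2,h\Psi_t(x))$. We always have $|\Psi_t(x)-x|\le CT$, so there is a fixed $R$ such that $\Phi_t(x)$ and $\phi(\cdot,hx)$ vanish for $|hx|>R-1$. In particular $I\Phi_t$ is $Chg$-Lipschitz on $\mathbb R^d$.

Since $P_t\Psi_{t+1}=\Psi_t$, the first-order spatial term of the Taylor expansion at $(th^2,h\Psi_t(x))$ vanishes, and

$$P_t\Phi_{t+1}-\Phi_t=h^2\Big(\partial_s\phi+\tfrac12\operatorname{tr}(S_tD^2\phi)+O\big(hg^3+h^{1/4}g^2\big)\Big).\tag{12}$$

Next let $a=hu$ with $|u|\le h^{-1/2}$. The measure $(P_t^a-P_t)(x,\cdot)$ has mass zero and total variation at most $C|a|$. Hence

$$(P_t^a-P_t)\Phi_{t+1}=h\,D\phi\cdot(P_t^a-P_t)\Psi_{t+1}+O\big(|a|h^{5/4}g\big).$$

Let $\vartheta_t(x)$ be the proportion of the samples of the cell that have a coordinate within $h^{1/2}$ of an integer. Let $G_t(x)$ be the maximum of $|\nabla\Psi_{t+1}|$ on a ball around $x$ of sufficiently large fixed radius. The other samples stay in their unit cube when shifted by $a$, and $I\Psi_{t+1}$ is a polynomial there. So, for $|hx|\le R$,

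$$\big|(P_t^a-P_t)\Psi_{t+1}-\Gamma_ta\big|\le Cg|a|^2+CG_t\vartheta_t|a|.$$

Putting $f_t:=G_t^2\vartheta_t^2\,\mathbf 1_{|hx|\le R}$, we obtain at every node

$$\big|(P_t^{hu}-P_t)\Phi_{t+1}-h^2D\phi\cdot\Gamma_tu\big|\le Ch^2\Big(h^{1/20}(1+|u|^2)+|u|\sqrt{f_t}\Big).\tag{13}$$

This bound also holds for $|u|>h^{-1/2}$, because both terms on the left are then at most $Ch^2g|u|\le Ch^{5/2}g|u|^2$.

As $\xi$ has a density, $\mathbb E\vartheta_t(x)\to0$. So $\|f_t(x)\|_{2d}\to0$ uniformly, and $f$ is negligible. By the Cauchy–Schwarz inequality,

$$\mathsf E^u\sum h^2|u_t|\sqrt{f_t(X_t)}\le\mathcal E_0^{1/2}\Big(\mathsf E^u\sum h^2f_t(X_t)\Big)^{1/2}=o_{\mathbb P}(1).$$

Now sum (12) and (13) along the chain, and use the first field in (11) to replace $S_t$ by $\Sigma$. The result follows because $\Phi_T(x)=\phi(1,hx)$ and $\Phi_0(x)=\phi(0,hx)+O(h^{1/4})$. □

### 3.4 Proof of Theorem 3.1

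Let $\eta>0$. By mollifying $v_m$ and cutting it off, we obtain a smooth compactly supported $\phi$ such that

$$|\phi-v_m|+\big|\mathcal L\phi+H_m(D\phi)+L\big|\le\eta(1+|z|),\qquad|D\phi|\le C_0,$$

with $C_0$ independent of $\eta$. Lemma 3.6 and the second field in (11) give, for policies of energy at most $\mathcal E_0$,

$$\mathcal J(u)=J_m+\mathsf E^u\sum_{t<T}h^2\Big(\ell(u_t)+D\phi\cdot\Gamma_tu_t-H(\Gamma_t^\top D\phi)\Big)+r(u)+o_{\mathbb P}(1),\tag{14}$$

where

$$|r(u)|\le\eta\,\mathsf E^u\Big[3+|hX_0|+|hX_T|+\sum_{t<T}h^2|hX_t|\Big].$$

By Lemma 3.4 with $f=0$, there is a random variable $Z$, not depending on the policy, such that

$$|r(u)|\le\eta Z,\qquad\mathbb EZ\le C(1+\mathcal E_0).\tag{15}$$

**Step 1: upper bound.** Let $H^M$ and $H_m^M$ be the Hamiltonians obtained by restricting $U$ to $|u|\le M$. As $M\to\infty$, $H_m^M$ decreases to $H_m$, uniformly on $|p|\le C_0$ by Dini's theorem. Given $\delta>0$, choose $M$ such that $H_m^M-H_m\le\delta$ on this ball.

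Let $u_t(x)$ attain the minimum in $H^M(\Gamma_t(x)^\top D\phi)$. This policy has energy at most $M^2$. The second field in (11) is also negligible with $H^M$ in place of $H$. So the sum in (14) equals

$$\mathsf E^u\sum h^2(H^M-H)(\Gamma_t^\top D\phi)=\mathsf E^u\sum h^2(H_m^M-H_m)(D\phi)+o_{\mathbb P}(1)\le\delta+o_{\mathbb P}(1).$$

Letting $T\to\infty$, then $\eta\to0$, then $\delta\to0$, we get

$$(\widetilde J_{T,m(T)}-J_m)^+\to0\quad\text{in probability}.\tag{16}$$

**Step 2: lower bound.** An optimal policy costs no more than the zero policy. By **H₂** and **H₃**, its energy is therefore bounded by a deterministic constant. The sum in (14) is nonnegative by the definition of $H$. Using (15) and letting $\eta\to0$, we get

$$(J_m-\widetilde J_{T,m(T)})^+\to0\quad\text{in probability}.\tag{17}$$

Together, (16) and (17) prove the convergence.

**Step 3: size of the bias.** Jensen's inequality gives $H_m\le H$. By (4), the mean squared Frobenius norm of $\Gamma^{(m)}-\mathrm{Id}$ is $\gamma_m\operatorname{tr}\Sigma_0\le C/m$. With (6), this gives $H-H_m\le Cm^{-1/2}$ on bounded sets. The comparison principle for (5) then yields $0\le J_\infty-J_m\le Cm^{-1/2}$. □

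### 3.5 Proof of Proposition 2.1

**The constant.** In units of cells, the noise is uniform on $[-n/2,n/2]$. Its integer and fractional parts are independent and uniform, so $\Sigma_0=n^2/12$ and $\Sigma=n^2/12+1/6$. In the original units, the latter is $\sigma^2:=\frac13(1+2/n^2)$. A direct computation gives

$$A=\frac{\sin^2(n\theta/2)}{n^2\tan^2(\theta/2)},\qquad\alpha_1=\int\frac{4\sin^2(\theta/2)}{1-A},\qquad\alpha_0=\frac4{n^2}\int\frac{\sin^2(n\theta/2)}{1-A},\qquad1-\beta=\frac{\alpha_1}6.$$

Hence, with $\Gamma:=\Gamma^{(m)}$,

$$\kappa=\kappa_{m,n}:=\mathbb E\,\Gamma^2=1+\frac{n^2}{12}\cdot\frac{\alpha_1+(m-1)\alpha_0}{m\,(m-1+\alpha_1/6)}.\tag{18}$$

From $0\le A\le\cos^2(\theta/2)$ we get $2\le\alpha_1\le4$. With $y=n\theta/2$, we have $A\le(\sin y/y)^2$ and $\sin^{-2}y-y^{-2}\ge\frac13$, so $\alpha_0\le12/n^2$. This proves (3).

The terminal cost $z^2$ does not satisfy **H₃**. We approximate it by functions $K_R$ that do, with $0\le K_R\le z^2$ and $K_R=z^2$ on $[-R,R]$. Let $W$ be a Brownian motion independent of $z_0$.

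**Upper bound.** Restrict the controls to $|u|\le M$, which can only increase the value. In the rescaled variables, put $\varphi_T(x):=e^{|hx|/2}$ and $\varphi_t:=\sup_uP_t^{hu}\varphi_{t+1}$, the supremum being over the restricted controls. Lemma 3.3 gives $\mathbb E\langle\varphi_t^2\rangle\le e^{C_Mh^2}\mathbb E\langle\varphi_{t+1}^2\rangle$. Hence $\sup_u\mathsf E^ue^{|hX_T|/2}$ is bounded in $L^2$, uniformly in $T$.

Replacing $z^2$ by $K_R$ therefore changes the restricted value by an amount that tends to $0$ in $L^2$ as $R\to\infty$, uniformly in $T$. With the terminal cost $K_R$, Theorem 3.1 applies. Call the limit $J^{M,R}$.

Put $\kappa_M:=\mathbb E[\Gamma^2\mathbf 1_{|\Gamma|\le\sqrt M}]$. The choice $u=y\,\Gamma\,\mathbf 1_{|\Gamma|\le\sqrt M}$ shows that $H_m^M(p)\le\kappa_M(\epsilon y^2+py)$ whenever $|y|\le\sqrt M$. By Itô's formula, for every adapted process $y$ bounded by $\sqrt M$ and every $R$,

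$$J^{M,R}\le\mathbb E\Big[\kappa_M\epsilon\int_0^1y_s^2\,ds+\Big(z_0+\kappa_M\int_0^1y_s\,ds+\sigma W_1\Big)^2\Big].$$

Let $u^\star$ be the optimal control of the continuous-time problem with parameters $(\epsilon/\kappa,\sigma^2)$. It is square integrable. Take for $y$ the truncation of $u^\star/\kappa$ at level $\sqrt M$. As $M\to\infty$, the right side tends to $\mathcal V(\epsilon/\kappa,\sigma^2)$.

**Lower bound.** Replacing $z^2$ by $K_R$ can only decrease the value. Theorem 3.1 then applies with $H_m(p)=-\kappa p^2/(4\epsilon)$. The Hopf–Cole transformation gives

$$v_m(0,z)=-b\log\mathbb E\exp\big(-K_R(z+\sigma W_1)/b\big),\qquad b:=2\sigma^2\epsilon/\kappa.$$

As $R\to\infty$, this tends to

$$\frac{bz^2}{b+2\sigma^2}+\frac b2\log\Big(1+\frac{2\sigma^2}b\Big),$$

whose mean over $z_0$ is $\mathcal V(\epsilon/\kappa,\sigma^2)$. □

## 4. Conclusion

Under **H₁**–**H₃**, a fixed number of samples per cell yields a deterministic limit, in which the Hamiltonian is averaged over a random gain. We have not treated controlled diffusion coefficients, rates in $T$, or the true cost of the computed feedback. The criterion $m/n\to\infty$ concerns the iterated limit, with $T\to\infty$ first. We end by comparing the result with the closest work we know.

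**The approach of Carpentier, Chancelier and De Lara.** In [5], convergence is restored by requiring the discretized noise to converge in $L^q$. We keep the sampling scheme of their counterexample and identify its multistage limit. The optimistic sign of the bias is classical for sampled minimization problems [14]. Theorem 3.1 gives its exact asymptotic value.

**Finite-sample bounds.** For general finite Markov decision processes, the guarantees of Li, Wei, Chi and Chen [13] start at a number of samples per state, action and stage of the order of the horizon. Javeed and Milz [8] study Euler schemes in which all states share the same samples, without a spatial grid. For ordinary Monte Carlo they bound the error by $O\big(T^{-1/4}+(T/m)^{1/2}\big)$. They show that the second term is attained when the diffusion is controlled, and that centering the samples reduces it to $m^{-1/2}$.

Both works allow much more general dynamics than (1). For ordinary Monte Carlo sampling, however, their bounds give no information when $m=o(T)$. For scheme (2), Theorem 3.1 determines the limit in this range, down to $m=1$.

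**Random environments and homogenization.** Without control, $X_t$ is a random walk in a space-time independent environment. Its quenched invariance principle is known; see Rassoul-Agha and Seppäläinen [15]. The field $\Psi$ is a random average process in the sense of Ferrari and Fontes [7]. Second-moment computations like those of Lemma 3.2 belong to that theory; see also [1].

Averaging a Hamiltonian over corrected gradients goes back to the work of Bensoussan, Boccardo and Murat on equations in divergence form [2]. Lemma 3.6 is a perturbed test function argument in the spirit of Evans [6]. Cardaliaguet, Dirr and Souganidis [4] treat a diffusive limit for divergence-form equations with additive forcing. The results on random Bellman equations in [10] and [16] use a different scaling, whose limits are first-order equations.

Lemma 3.4 follows the Feynman–Kac method of Kipnis, Olla and Varadhan [9]. That method usually passes to perturbed dynamics through a bound on relative entropy. Here a controlled transition need not be absolutely continuous with respect to the uncontrolled one, and the policy depends on the entire environment. Lemma 3.3 supplies the estimate that takes the place of the entropy bound.
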